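# THE PRICE OF FEEDBACK FOR SCALE ESTIMATION IN NONLINEAR STOCHASTIC MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the stationary location–scale model of Zhao and Wu (2006), regressors may react to past errors. We determine how this feedback limits estimation of the conditional median absolute deviation at a point. The drift is $\alpha$-Hölder with $\alpha\le1$, the scale is $\beta$-Hölder, and the errors have a smooth density but need no moments. The predictive density of the regressor is bounded below, and its centered partial sums are $O(n^{1/\nu})$ in $\mathcal L^\nu$, where $1<\nu\le2$. For $\alpha\ge1-1/\nu$, the minimax exponent is
$$\min\Big\{\frac{\beta}{2\beta+1},\ \frac{2\alpha(3+2\alpha-2/\nu)}{1+4\alpha}\Big\}.$$
For a constant scale, the smoothness threshold for root-$n$ estimation keeps its classical value $1/4$ exactly when $\nu\ge4/3$, and it rises to $1/\sqrt8$ as $\nu\downarrow1$. For $\nu\ge5/4$, the same exponents and thresholds hold under the stronger summability condition of Zhao and Wu.

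# 1 Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be observed from
$$Y_i=\mu(X_i)+\sigma(X_i)\varepsilon_i,\qquad X_i=G(\ldots,\eta_{i-1},\eta_i),\tag{1}$$
where the $\eta_i$ are iid and $\varepsilon_{i-1}$ is a component of $\eta_i$. Each error is thus independent of present and past regressors, but may influence later ones. We call this *feedback*. The function $G$ and the error law are unknown. With the normalization $\mathrm{med}(\varepsilon_0)=0$ and $\mathrm{med}|\varepsilon_0|=1$, the scale $\sigma$ is the conditional median absolute deviation (MAD).

Zhao and Wu (2006) derived Bahadur representations for kernel median estimates in (1). They assumed four derivatives of $\mu$ and $\sigma$, together with a predictive dependence condition, in the sense of Wu (2005), with index $\nu\in(1,2]$. For suitable bandwidths their scale estimate has the *oracle property*: ignorance of $\mu$ does not slow it down. We ask how rough $\mu$ can be before every estimate loses this property, and whether $\nu$ affects the answer.

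For variances, and without feedback, the question goes back to Hall and Carroll (1989). Let $\mu$ and $\sigma^2$ have smoothness $\alpha$ and $\beta$. Wang *et al.* (2008) found the minimax rate $n^{-2\alpha}\vee n^{-\beta/(2\beta+1)}$ for equispaced designs. For iid designs, Shen *et al.* (2020) replaced the first term by $n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$. In both cases the oracle threshold is $\alpha=\beta/(4\beta+2)$, or $1/4$ for a constant variance. Multivariate iid designs are studied by Robins *et al.* (2008), Aronow and Lopatto (2026) and Dobriban *et al.* (2026). Fan and Yao (1998) proved an oracle property for mixing processes with smooth drift. That feedback biases least squares when there are many nuisance parameters is known from Nickell (1981) and Mikusheva and Sølvsten (2023).

We show that in (1) feedback moves the threshold, and we find by how much. The lower bound comes from stationary models whose regressors have an exactly uniform marginal law and nearly uniform conditional laws. Their feedback hides a rough drift so well that the sample cannot be told apart from iid noise with a larger scale. An estimate built from medians and signs attains the matching exponent.

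Several ingredients are borrowed. Tying the design density to the perturbation of the regression function goes back to Robins *et al.* (2009). Moment matching is used by Wang *et al.* (2008) and Shen *et al.* (2020). Bumps whose squares sum to one, Hermite corrections and sparse clusters all appear in Aronow and Lopatto (2026). Split-sample products follow Bickel and Ritov (1988) and Newey and Robins (2018). What is added here is a design that corrects the posterior sequentially, and a stopping rule that limits the harm such designs can do.

Section 2 defines the estimate and Section 3 states the results. Section 4 treats autoregressions, and Section 5 contains the proofs.

# 2 Balanced median estimates

Fix $x_0\in[0,1]$, $\alpha\in(0,1]$, $\beta\in(0,\infty]$ and $\nu\in(1,2]$. The value $\beta=\infty$ stands for a constant scale. Put
$$\rho=1-\frac1\nu,\qquad \rho_0=\rho\wedge\alpha,\qquad s_\beta=\frac{\beta}{2\beta+1},\qquad s_\infty=\frac12,$$
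$$r=\frac{2\alpha(1+2\alpha+2\rho_0)}{1+4\alpha}=\alpha+\rho_0+\frac{\alpha-\rho_0}{1+4\alpha}\le2\alpha.\tag{2}$$

We aim at accuracy $n^{-s}$, where $0<s<r$ and $s\le s_\beta$. Fix $s'$ with $s<s'<r\wedge(s+\alpha)$. Let $\ell=\log n$ and $\delta=n^{-s/2}+\ell^2n^{-\alpha/(2\alpha+1)}$. Choose dyadic lengths
$$g\asymp\ell^2/n,\quad h\asymp g\vee n^{2(s'-\alpha-\rho_0)-1},\quad b\asymp n^{-1/(2\alpha+1)},\quad H\asymp n^{2s-1},\quad H_1\asymp H\wedge n^{-1/3},$$
with $g\le h$ and $H\le1$. An $h$-cell is a dyadic subinterval of $[0,1]$ of length $h$, and similarly for the other lengths.

Split the sample into four consecutive batches of length $\lfloor n/4\rfloor-1$, omitting one observation between batches. In each batch, **keep only the first $M=\lfloor ng/(10L)\rfloor$ observations in each $g$-cell**, where $L$ is the constant in Section 3. Write
$$P_ju=\frac gM\sum_{i\text{ kept in batch }j}u(X_i,Y_i).$$

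*Pilots.* On each $b$-cell, let $\tilde\mu$ be the median of the kept responses of batch 1. On each $H_1$-cell, let $\tilde\sigma$ be the MAD, about their own median, of the kept residuals $Y_i-\tilde\mu(X_i)$ of batch 2.

*Residual distribution.* Let $K$ be supported on the $H$-cell containing $x_0$ and constant on a fixed number of equal dyadic pieces of it. We require $|K|\le C/H$ and $\int Kp=p(x_0)$ for polynomials $p$ of degree less than $\beta$. Such a $K$ exists because a polynomial of degree $m$ is determined by its averages over $m+1$ disjoint intervals. For $\beta=\infty$, take $K=1/H$ on the cell. Put
$$\omega=\frac{K\tilde\sigma}{\int K\tilde\sigma},\qquad \hat F(z)=P_3\big[\omega(x)\mathbf 1_{y\le\tilde\mu(x)+z\tilde\sigma(x)}\big].$$
For $j=-1,0,1$, let $q_j$ be the quadratic that interpolates $\hat F$ at $j-\delta$, $j$ and $j+\delta$.

*Correction.* Let $S(x,y)=1/2-\mathbf 1_{y\le\tilde\mu(x)}$. For $j=3,4$, let $u_j$ equal $h^{-1}P_j[\mathbf 1_I(x)S]$ on each $h$-cell $I$. Define
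$$\hat V=\frac{\int\omega u_3u_4-[1/2-\hat F(0)]^2}{q_0'(0)^2},\qquad \tilde q_j=q_j-\frac{\hat V}{2}q_j''.$$
Solve
$$\tilde q_0(\hat z)=1/2,\qquad \tilde q_1(\hat z+\hat t)-\tilde q_{-1}(\hat z-\hat t)=1/2\tag{3}$$
with $|\hat z|\le\delta/2$ and $|\hat t-1|\le\delta/2$. The estimate is $\hat\sigma=\hat t\int K\tilde\sigma$. If any step is undefined, or (3) has no unique solution, set $\hat\sigma=1$.

# 3 Main results

Let $\mathcal F_i=(\ldots,\eta_{i-1},\eta_i)$, and let $\mathcal F_0^*$ be $\mathcal F_0$ with $\eta_0$ replaced by an independent copy. Write $f_X$ for the density of $X_0$ and $f_k(\cdot|\mathcal F_i)$ for that of $X_{i+k}$ given $\mathcal F_i$. Write $F$ and $f$ for the distribution function and density of $\varepsilon_0$. Set
$$I_m(x)=\sum_{i=1}^m[f_1(x|\mathcal F_{i-1})-f_X(x)],\qquad \Theta(\nu)=\sum_{i\ge1}\sup_x\|f_i(x|\mathcal F_0)-f_i(x|\mathcal F_0^*)\|_\nu.$$
Fix $L\ge10$.

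**Condition 1** (Dependence). $\|I_m(x)\|_\nu\le Lm^{1/\nu}$ for all $m\ge1$ and $x\in[0,1]$.

**Condition 2** (Regularity). On $[0,1]$, the functions $\mu$ and $\sigma$ have Hölder norms of orders $\alpha$ and $\beta$ at most $L$, and $\sigma\ge1/L$. On the same interval, $f_X$ is $L$-Lipschitz and $1/L\le f_1(\cdot|\mathcal F_0)\le L$. The functions $f,f',f''$ are bounded by $L$, and both $f(0)$ and $f(1)+f(-1)$ are at least $1/L$.

Let $\mathcal P$ be the class of models (1) satisfying both conditions. Let $\mathcal P_\Theta$ be the class satisfying Condition 2 and $\Theta(\nu)\le L/2$, which is a uniform version of Condition 1(i) of Zhao and Wu. The martingale argument of their Lemma 2(i) gives $\|I_m(x)\|_\nu\le2\Theta(\nu)m^{1/\nu}$, so $\mathcal P_\Theta\subset\mathcal P$. Their pointwise theory uses $\Theta(\nu)$ only through this inequality. The lower bound on $f_1$ is an addition to their assumptions.

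Call an exponent $s$ *attainable* over a class if some estimates satisfy $\hat\sigma-\sigma(x_0)=O_{\rm p}(n^{-s})$ uniformly over that class. The supremum of such $s$ is the *minimax exponent*. Estimates may depend on $\alpha,\beta,\nu$ and $L$.

## 3.1 Lower bounds

Let $z_0$ be the upper quartile of $N(0,1)$.

**Theorem 1.** *Let $\alpha\ge\rho$ and $s>r$. For all large $n$ there is a prior on $\mathcal P$ with the following properties.*

*(i) Its models have normal errors, $\sigma\equiv z_0$, $f_X=\mathbf 1_{[0,1]}$, and $f_1(\cdot|\mathcal F_0)=1+o(1)$ uniformly on $[0,1]$.*

*(ii) The mixture law of the sample is within total variation distance $o(1)$ of the iid model with uniform design, normal errors, $\mu\equiv0$ and $\sigma\equiv z_n$, where $n^s(z_n-z_0)\to\infty$.*

*Consequently*
$$\liminf_{n\to\infty}\ \inf_{\hat\sigma}\ \sup_{\mathcal P}\ \mathbb P\big(|\hat\sigma-\sigma(x_0)|>n^{-s}\big)\ge1/2.\tag{4}$$
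*If $\nu\ge5/4$, all of this holds for $\mathcal P_\Theta$, with $\Theta(\nu)=o(1)$.*

The least favorable $G$ depends on $n$ and on the drift, as the classes allow. We also need the iid exponents of Shen *et al.* (2020). Their least favorable design density is irregular, so we give a short proof for the uniform design.

**Proposition 1.** *Over the models in $\mathcal P_\Theta$ with iid observations, uniform design and normal errors, no $s>s_\beta$ is attainable. If $2\alpha<s_\beta$, then no $s>4\alpha/(4\alpha+1+2\alpha/\beta)$ is attainable, and this bound is less than $s_\beta$.*

## 3.2 The minimax exponent

**Theorem 2.** *If $0<s<r$ and $s\le s_\beta$, the estimate of Section 2 attains the exponent $s$ over $\mathcal P$.*

**Corollary 1.** *If $\alpha\ge\rho\wedge(s_\beta/2)$, the minimax exponent over $\mathcal P$ is $r\wedge s_\beta$. If also $\nu\ge5/4$, the same holds over $\mathcal P_\Theta$.*

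**Remark 1.** Here is the heuristic behind (2). Drift at scales below $h$ looks like extra variance $h^{2\alpha}$. To separate drift from noise, one multiplies local averages from two batches. The first has noise $(nh)^{-1/2}$. Feedback can bias the second in the direction of that noise, by moving a fraction $n^{-\rho}$ of the points a distance $1/n$. The resulting error is $(nh)^{-1/2}n^{-\alpha-\rho}$, and balancing it against $h^{2\alpha}$ gives $n^{-r}$. For $\alpha>\rho$ this is slower even than the equispaced rate $n^{-2\alpha}$. ◇

## 3.3 The oracle property

Put $B=1+2\rho-2s_\beta$ and
$$\alpha_*=\max\Big\{\frac{s_\beta}2,\ \frac{\sqrt{B^2+4s_\beta}-B}4\Big\}.$$

**Corollary 2.** *Over $\mathcal P$, the oracle exponent $s_\beta$ is attainable if $\alpha>\alpha_*$ and is not attainable if $\alpha<\alpha_*$. The same holds over $\mathcal P_\Theta$ if $\nu\ge5/4$. The threshold $\alpha_*$ equals the iid threshold $s_\beta/2$ if and only if $\nu\ge(4\beta+2)/(3\beta+2)$.*

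The critical index is $4/3$ for a constant scale. It is $9/7$ for $\beta=4$, the smoothness assumed by Zhao and Wu. Since $\mathcal P_\Theta$ grows as $\nu$ decreases, for $\beta>2$ the iid threshold fails over $\mathcal P_\Theta$ at every $\nu$ below the critical index.

**Remark 2.** We do not determine subpolynomial factors, attainability of $s_\beta$ at $\alpha=\alpha_*$, or the exponent when $\alpha<\rho\wedge(s_\beta/2)$. For $\nu<5/4$, our bounds over $\mathcal P_\Theta$ need not match. For comparison, condition (14) of Zhao and Wu admits the bandwidth $n^{-1/5}$ precisely when $\nu>5/4$. ◇

# 4 An example: nonlinear autoregressions

The proof of Theorem 2 does not use the form of $G$. Besides Conditions 1 and 2, it needs only stationarity and a filtration for which $X_i$ and $\varepsilon_{i-1}$ are $\mathcal F_i$-measurable and $\varepsilon_i$ is independent of $\mathcal F_i$.

Let $X_i=Y_{i-1}$ be a stationary autoregression, with its natural filtration. Suppose that $\mu,\sigma,f$ are as in Condition 2, that $\mu,\sigma,1/\sigma$ are bounded on $\mathbb R$, and that $f>0$. The transition density $x\mapsto f((x-\mu(u))/\sigma(u))/\sigma(u)$ is then Lipschitz and bounded above and below on $[0,1]$, uniformly in $u$. By Doeblin's condition, covariances of bounded functions decay geometrically. Hence both conditions hold with $\nu=2$ and some $L$.

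The conditional MAD can therefore be estimated at the oracle rate whenever $\alpha>s_\beta/2$. No contraction, symmetry or moment assumption is needed. Theorem 1 makes no claim about this subclass.

# 5 Proofs

Constants $c,C$ depend only on fixed parameters, and $n$ is large. Auxiliary symbols are local to each proof, except that Section 5.2 continues Section 5.1 and Section 5.3 uses the notation of Section 2.

## 5.1 A design that cancels the drift

Assume $\alpha>\rho$. Let $N=\lfloor n\log^2n\rfloor$ and $\ell=\log N$. For a small $\kappa>0$, put
$$g=N^{-1-\kappa},\quad h=N^{-\frac{1+2\alpha+2\rho}{1+4\alpha}-2\kappa},\quad \gamma=g^\alpha/\ell,\quad \tau=h^\alpha/\ell^2,\quad k=Nh,$$
$$\lambda=N^{-\rho-\kappa},\quad a=\tau^2k^{1/2}/\gamma,\quad a'=aN^{-\rho/2},\quad v=1+\tau^2+\gamma^2.$$
For small $\kappa$, $k$ is a positive power of $N$, so $\tau\ge\gamma$. Direct calculation gives $a=\lambda N^{-3\alpha\kappa}\ell^{-3}$. Also $\gamma^2k\le N^{-\rho}$, because $2\alpha-2(\alpha-\rho)/(1+4\alpha)>\rho$. Hence
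$$\gamma\le a,\qquad a\ell=o(\lambda),\qquad \tau^2k\le a',\qquad a^2\le a',\qquad \gamma^2a\ell\le a'.\tag{5}$$

*The prior.* Let $\psi(u)=\cos(\pi u/2)\mathbf 1_{|u|\le1}$, so that $\sum_j\psi(u-j)^2=1$. Fix an integer $p\ge1/\alpha$. Let $\xi_j$ be iid $N(0,1)$. Independently, let $\zeta_j$ be iid with finite support and with the first $2p$ moments of $N(0,1)$; Gauss–Hermite quadrature provides such a law. On $[0,1]$, set
$$\mu=A+\gamma Z,\qquad A(x)=\tau\sum_j\xi_j\psi(x/h-j),\qquad Z(x)=\sum_j\zeta_j\psi(x/g-j).$$
Each $Z(x)$ is bounded and has the first $2p$ moments of $N(0,1)$. Define Hermite polynomials by $\sum_jz^j\mathrm{He}_j(y;e)/j!=\exp(zy-ez^2/2)$.

*The design.* Let $x'=x+1/2$ modulo 1. Fix integers $t^-\in[0,t-1]$ for $1\le t\le N$. Given $(\xi,\zeta)$ and the past, draw $X_t$ from the density $1+W_{t^-}$ on $[0,1)$, and then draw $Y_t\sim N(\mu(X_t),1)$. The tilts $W_u$ are defined recursively below. They depend only on $\zeta$ and the first $u$ observations, and satisfy $|W_u|\le\lambda$ and $W_u(x')=-W_u(x)$. In particular, $1+W_u$ is a density.

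Let $\mathbb E_u$ denote posterior expectation given the first $u$ observations. The design factors in the likelihood do not involve $\xi$. So, given these observations and $\zeta$, the variable $A(x)$ is normal with mean $m_u(x)$ and variance $\tau^2-d_u(x)$, where
$$m_u(x)=\tau^2\psi_x^\top(I+\tau^2\Psi^\top\Psi)^{-1}\Psi^\top(\mathbf Y-\gamma\mathbf Z),\qquad d_u(x)=\tau^2\psi_x^\top[I-(I+\tau^2\Psi^\top\Psi)^{-1}]\psi_x.$$
Here $\psi_x=(\psi(x/h-j))_j$, and $\Psi,\mathbf Y,\mathbf Z$ have rows $\psi_{X_i}^\top,Y_i,Z(X_i)$ for $i\le u$. Put
$$R_{u,j}(x)=\mathrm{He}_j\big(Z(x)+m_u(x)/\gamma;\ 1+d_u(x)/\gamma^2\big).$$

For $x<1/2$, let $W_u(x)$ be the linear combination of
$$1,\qquad \mathrm{He}_j(Z(x);1),\qquad \mathrm{He}_j(Z(x');1),\qquad 1\le j\le p,\tag{6}$$
whose $2p+1$ coefficients solve the linear system
$$\mathbb E_uW_u(x)=0,\quad \mathbb E_u[(1+W_u(x))R_{u,j}(x)]=0,\quad \mathbb E_u[(1-W_u(x))R_{u,j}(x')]=0,\quad 1\le j\le p.\tag{7}$$
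The coefficients depend only on $x$ and the data. If the system is singular, or its solution has $\max_\zeta|W_u(x)|>\lambda$, put $W_u(x)=0$ instead. Finally, set $W_u(x')=-W_u(x)$. Note that $W_0=0$.

Let $\mathbb P^\circ$ be the law of $N$ iid pairs with $X_t$ uniform and $Y_t\sim N(0,v)$ independent of $X_t$.

**Proposition 2.** *Suppose either (a) $t^-=t-1$ for all $t$, or (b) $\rho\ge1/5$ and $t-1-t^-\le N^{1-\rho}$ for all $t$. Then the mixture law of the $N$ observations is within total variation distance $o(1)$ of $\mathbb P^\circ$, uniformly in $(t^-)$.*

*Proof. Step 1: a good event.* Link two observations if their design points are within $2g$ modulo $1/2$, and call the connected components *clusters*. Fix an integer $Q>1/\kappa$. Let $\mathcal A_t$ be the event that, among the first $t$ observations:

- all $|Y_i|\le\ell$, and every cluster has at most $Q$ members;
- the support of each $\psi(\cdot/h-j)$ contains at most $4k$ design points;
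- $|\sum_{i\le u}\psi(X_i/h-j)Y_i|\le k^{1/2}\ell$ for all $j$ and all $u\le t$.

These events decrease in $t$. Under $\mathbb P^\circ$, a larger cluster exists with probability at most $CN(Ng)^Q=o(1)$. Binomial and normal tail bounds handle the other requirements. Thus $\mathbb P^\circ(\mathcal A_N)\to1$.

On $\mathcal A_u$, the row sums of $\tau^2\Psi^\top\Psi$ are $O(\tau^2k)=O(a')$. Put $b_u(x)=\tau^2\gamma^{-1}\psi_x^\top\Psi^\top\mathbf Y$. A Neumann series and (5) give
$$b_u=O(a\ell),\qquad m_u/\gamma=b_u+O(a'),\qquad 0\le d_u/\gamma^2\le Ca',\tag{8}$$
uniformly in $x$ and in $\zeta$ in the convex hull of its support. Hence
$$R_{u,j}(x)=\mathrm{He}_j(Z(x)+b_u(x);1)+O(a').\tag{9}$$

*Step 2: the local posterior.* Work on $\mathcal A_t$. Let $\mathcal C$ be the cluster of $t$ among the first $t$ observations. Let $\zeta_{\mathcal C}$ collect the coefficients whose bumps are nonzero at $X_i$ or $X_i'$ for some $i\in\mathcal C$. For $i\le t$ outside $\mathcal C$, neither $Z(X_i)$ nor $W_{i^-}(X_i)$ involves $\zeta_{\mathcal C}$.

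Fix $u<t$ and integrate $\xi$ out of the likelihood of the first $u$ observations. The logarithm of the resulting normal factor has derivative
$$\gamma[Y_i-\gamma Z(X_i)-m_u(X_i)]$$
with respect to $Z(X_i)$. By (8) and (5), $\gamma m_u=O(a')$. Integrate this derivative along a segment in $\zeta_{\mathcal C}$, holding the other coordinates fixed. It follows that the posterior density of $\zeta_{\mathcal C}$ at time $u$, relative to its prior, is $1+O(a')$ times the normalized version of
$$\prod_{i\in\mathcal C,\ i\le u}[1+W_{i^-}(X_i)]\exp\{\gamma Y_iZ(X_i)-\gamma^2Z(X_i)^2/2\}.\tag{10}$$
This holds given the other coordinates. Since (10) does not involve them, it also holds marginally.

We claim that on $\mathcal A_t$ the system (7) holds for $u=t^-$ at the pair $\{X_t,X_t'\}$, and that
$$\max_\zeta|W_{t^-}(X_t)|\le Ca\ell.\tag{11}$$
Use induction on $|\mathcal C|$. Each earlier member of $\mathcal C$ had a strictly smaller cluster when it arrived, so it satisfies (11). Since $\gamma\le a$, the posterior density of $\zeta_{\mathcal C}$ is then $1+O(a\ell)$ for every $u<t$.

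Under the prior, $Z(x)$ and $Z(x')$ are independent, so the functions (6) are orthogonal with squared norms $1,j!,j!$. By (9), the matrix of (7) is, up to signs of rows, within $O(a\ell)$ of this diagonal matrix. Its right side is $O(a\ell)$. The solution therefore exists and is $O(a\ell)=o(\lambda)$, so it is not replaced by zero. There are at most $Q$ induction steps, and the claim follows.

*Step 3: the predictive density.* Let $\varphi_v$ be the $N(0,v)$ density. Under the mixture, the conditional density of $(X_t,Y_t)$ given the earlier observations is
$$\mathbb E_{t-1}\big[(1+W_{t^-}(x))\varphi_{v-e}(y-w)\big],\qquad w=\gamma Z(x)+m_{t-1}(x),\quad e=\gamma^2+d_{t-1}(x).$$
Let $1+\Delta_t$ be its ratio to $\varphi_v(y)$, evaluated at $(X_t,Y_t)$.

On $\mathcal A_{t-1}$ we have $|w|\le C\gamma$ and $\gamma^2\le e\le2\gamma^2$. Moreover
$$\sup_y\frac{\varphi_{v-e}(y-w)}{\varphi_v(y)}=\Big(\frac v{v-e}\Big)^{1/2}\exp\Big(\frac{w^2}{2e}\Big).$$
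Hence $|\Delta_t|\le C$ on $\mathcal A_{t-1}$.

For $|y|\le\ell$, the function $z\mapsto\varphi_{v-z^2e}(y-zw)/\varphi_v(y)$ is analytic and bounded by $C$ on the complex disc $|z|\le1/(\gamma\ell)$. By Fourier transformation, its $j$th Taylor coefficient is $\mathrm{He}_j(w;e)(-1)^j\varphi_v^{(j)}(y)/[j!\varphi_v(y)]$. Also $\mathrm{He}_j(w;e)=\gamma^jR_{t-1,j}(x)$ and $(\gamma\ell)^{p+1}\le1/N$. Cauchy's estimates at $z=1$ thus give, on $\mathcal A_t$,
$$|\Delta_t|\le C\sum_{j=0}^p(\gamma\ell)^j|\Gamma_j|+C/N,\tag{12}$$
where $\Gamma_0=\mathbb E_{t-1}W_{t^-}(x)$ and $\Gamma_j=\mathbb E_{t-1}[(1+W_{t^-}(x))R_{t-1,j}(x)]$, both evaluated at $x=X_t$.

In case (a), every $\Gamma_j$ vanishes by (7).

In case (b), let $\chi_t$ indicate that $\mathcal C$ contains some $i$ with $t^-<i<t$. By (10), the posterior laws of $\zeta_{\mathcal C}$ at times $t^-$ and $t-1$ differ by $O(a'+a\ell\chi_t)$ in total variation. Put
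$$J_t=a'+a\ell\chi_t+|b_{t-1}(X_t)-b_{t^-}(X_t)|.$$
Subtracting (7), and using (9) and (11), gives $|\Gamma_0|\le Ca\ell J_t$ and $|\Gamma_j|\le CJ_t$ for $j\ge1$. Under $\mathbb P^\circ$,
$$\mathbb E^\circ\chi_t\mathbf 1_{\mathcal A_t}\le CN^{1-\rho}g\le CN^{-\rho},\qquad \mathbb E^\circ|b_{t-1}(X_t)-b_{t^-}(X_t)|^2\le C\tau^4\gamma^{-2}N^{1-\rho}h=Ca'^2.$$
So (12) yields $\mathbb E^\circ\Delta_t^2\mathbf 1_{\mathcal A_t}\le C(a\ell)^4N^{-\rho}+CN^{-2}$. This is $o(1/N)$ because $5\rho\ge1$.

*Step 4: conclusion.* In both cases,
$$\sum_t\mathbb E^\circ\Delta_t^2\mathbf 1_{\mathcal A_{t-1}}\le\sum_t\mathbb E^\circ\Delta_t^2\mathbf 1_{\mathcal A_t}+C\,\mathbb P^\circ(\mathcal A_N^c)\to0.$$
The $\Delta_t\mathbf 1_{\mathcal A_{t-1}}$ are martingale differences under $\mathbb P^\circ$. Hence $\sum\Delta_t$ and $\sum\Delta_t^2$ tend to zero in $\mathbb P^\circ$-probability. The likelihood ratio $\prod(1+\Delta_t)$ therefore tends to one in probability, and Scheffé's lemma completes the proof. ◇

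## 5.2 Proof of Theorem 1

If $\alpha=\rho$, replace $\alpha$ by a slightly larger value for which $s>r$ still holds. The drifts constructed below then also have $o(1)$ Hölder norm of the original order. So assume $\alpha>\rho$.

We embed the design of Section 5.1 in a stationary model, for each fixed $(\xi,\zeta)$. Take $\sigma\equiv z_0$ and $z_0\varepsilon_i\sim N(0,1)$. Each time is a *restart* with probability $p_0=1/(n\log n)$, independently. The *age* of a time is one plus the time since the latest restart.

Draw $X_i$ from a density $1+T_i$ by applying its quantile function to a fresh uniform variable. The tilt $T_i$ will use only independent marks and the observations since the latest restart. Let $\eta_i$ consist of the marks at time $i$, the uniform variable and $\varepsilon_{i-1}$. Restarts occur almost surely in the past, so the model has the form (1).

*The class $\mathcal P$.* At a restart, declare the new cycle exceptional with probability $1/\ell$, and ordinary otherwise. At age $t\le N$, let $T_i=W_{t-1}$ in an ordinary cycle. In an exceptional cycle, let $T_i=-(\ell-1)\bar W_{t-1}$, where $\bar W_{t-1}(x)$ is the mean of $W_{t-1}(x)$ in an ordinary cycle with the given $(\xi,\zeta)$. At greater ages, let $T_i=0$.

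Then $|T_i|\le\lambda\ell=o(1)$. The tilt has mean zero at every age, so $f_X=1$. Conditioning on the last restart gives $|\mathbb E(T_j(x)|\mathcal F_i)|\le\lambda\ell(1-p_0)^{j-i}$ for $j>i$. Since $f_1(x|\mathcal F_{i-1})-1=\mathbb E(T_i(x)|\mathcal F_{i-1})$, summing covariances yields
$$\|I_m(x)\|_\nu\le\|I_m(x)\|_2\le C\lambda\ell\,(m\wedge\sqrt{mN})\le C\lambda\ell N^\rho m^{1/\nu}.$$
As $\lambda\ell N^\rho\to0$, Condition 1 holds.

With probability tending to one, the times $1,\ldots,n$ lie within the first $N$ steps of a single ordinary cycle. Given such marks, the sample is part of the sequence in Proposition 2(a).

*The class $\mathcal P_\Theta$, for $\nu\ge5/4$.* Put $p_1=N^{\rho-1}\ell^2$ and $q=N^{-\rho}\ell^{-3}$. Each time is now a restart, an *update*, or neither, with probabilities $p_0$, $p_1$ and $1-p_0-p_1$. Attach independent multipliers $U_i$, equal to $1$ with probability $1-q$ and to $-(1-q)/q$ otherwise. They satisfy $\mathbb EU_i=0$ and $\|U_i\|_\nu\le2q^{-\rho}$.

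At an update of age $t\le N$, put $T_i=U_iW_{t-1}$. At other updates and at restarts, put $T_i=0$. At all remaining times, put $T_i=T_{i-1}$. Then $|T_i|\le\lambda/q=o(1)$. Since the multipliers are centered,
$$f_X=1,\qquad f_i(x|\mathcal F_0)=1+(1-p_0-p_1)^iT_0(x).$$
The difference $T_0-T_{-1}$ vanishes unless time 0 is an update or a restart. That event has probability at most $2p_1$ and is independent of $U_0$ and $T_{-1}$. Hence $\|T_0(x)-T_{-1}(x)\|_\nu\le Cp_1^{1/\nu}\lambda q^{-\rho}$. Replacing $\eta_0$ leaves $T_{-1}$ unchanged, so
$$\Theta(\nu)\le C\lambda(p_1q)^{-\rho}=C\lambda(N\ell)^\rho\to0.$$

With probability tending to one, the times $1,\ldots,n$ again lie within the first $N$ steps of a cycle. Among the $N$ times ending at $n$, some update has $U_i\ne1$ with probability at most $Np_1q=1/\ell$. Some run of $\lfloor N^{1-\rho}\rfloor$ of these times has no update with probability at most $Ne^{-c\ell^2}$. Given marks that avoid these events, the sample is part of the sequence in Proposition 2(b).

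*Conclusion.* On $\{\max_j|\xi_j|\le\ell\}$, the Hölder norm of $\mu$ is $O(\tau\ell h^{-\alpha}+\gamma g^{-\alpha})=o(1)$. Condition the prior on this event, leaving the design rules unchanged. This changes the mixture by $o(1)$ in total variation and ensures Condition 2.

Proposition 2 now gives (ii) with $z_n=z_0\sqrt v$. Indeed,
$$z_n-z_0\ge c\tau^2=cN^{-r-4\alpha\kappa}\ell^{-4},$$
which is of larger order than $n^{-s}$ for small $\kappa$. An estimate with error at most $n^{-s}$ would distinguish the two scales, and (4) follows. ◇

## 5.3 Proof of Theorem 2

Condition 1 remains true when $\nu$ is lowered, so assume $\rho=\rho_0$. All bounds below are uniform over $\mathcal P$.

Put $a=\delta^2+\ell(n^{-s}+n^{-1/3})$. Since $s<2\alpha$ and $s\le1/2$, we have $\alpha/(2\alpha+1)>s/3$. Thus $\delta=O(n^{-s/3-c})$ and $a=O(\ell n^{-2s/3})$. Using also (2) and $s<s'<r$, we obtain
$$a=o(\delta),\qquad n^{-s}\le\delta^2,\qquad h=o(b\wedge H_1\wedge n^{-1/2}),$$
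$$a\delta+h^{2\alpha}+h^{\beta\wedge1}+(nH)^{-1/2}=O(n^{-s}),\tag{13}$$
$$[\delta+\ell(nh)^{-1/2}]\,g^\alpha n^{-\rho}\ell=O(n^{-s}).\tag{14}$$
In particular, $\tilde\mu,\tilde\sigma$ and $\omega$ are constant on $h$-cells. Since $s\le s_\beta$, Taylor's formula gives $\int K\sigma=\sigma(x_0)+O(n^{-s})$.

Each $g$-cell is hit with conditional probability at least $g/L$. By comparison with a binomial variable, all quotas $M$ are filled except with probability $O(ne^{-c\ell^2})$. We disregard that event.

Call a random function $u(x,y)$ *available* for a batch with first index $i_0$ if it is $\mathcal F_{i_0-1}$-measurable. Because of the omitted observations, functions of earlier batches are available. Write $\bar u(x)=\int u(x,\mu(x)+\sigma(x)z)\,dF(z)$.

**Lemma 1.** *Let $u$ be available for batch $j$, bounded by $C/H$, and supported in $x$ on an $H$-cell. Then $P_j(u-\bar u)=O_{\rm p}(n^{-s})$. If $\bar u$ oscillates by at most $w/H$ on each $g$-cell, with $w$ nonrandom, then*
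$$P_ju=\int\bar u+O_{\rm p}(n^{-s}+wn^{-\rho}\ell).$$

*Proof.* We use a stopped version of the martingale decomposition of Zhao and Wu. Whether observation $i$ is kept is $\mathcal F_i$-measurable, and at most $MH/g$ observations in the $H$-cell are kept. So $P_j(u-\bar u)$ is a martingale sum with variance $O(1/(nH))$. This proves the first assertion.

On each $g$-cell, let $u^*$ be the $f_X$-weighted average of $\bar u$. Filled quotas give $P_ju^*=\int u^*$. Since $f_X$ is Lipschitz and bounded below, $\int u^*=\int\bar u+O(wg)$.

Let $T(x)$ be the time at which the quota of the cell of $x$ is filled, truncated at the end of the batch. The event $\{T(x)\ge i\}$ is $\mathcal F_{i-1}$-measurable. Up to another martingale sum with variance $O(1/(nH))$, the quantity $P_j(\bar u-u^*)$ therefore equals
$$\frac gM\int(\bar u-u^*)(x)\sum_{i=i_0}^{T(x)}f_1(x|\mathcal F_{i-1})\,dx=\frac gM\int(\bar u-u^*)(x)\,[I_{T(x)}(x)-I_{i_0-1}(x)]\,dx.\tag{15}$$
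The equality holds because, on each cell, $T$ is constant and $(\bar u-u^*)f_X$ integrates to zero.

Every partial sum splits into dyadic blocks, at most one of each length. By stationarity and Condition 1,
$$\Big\|\max_{m\le n}|I_m(x)|\Big\|_\nu\le\sum_{2^l\le n}(n2^{-l}\cdot L^\nu2^l)^{1/\nu}\le Cn^{1/\nu}\ell.$$
Since $g/M\asymp1/n$, the expected absolute value of (15) is $O(wn^{-\rho}\ell)$. ◇

The lemma also applies when its hypotheses hold on an $\mathcal F_{i_0-1}$-measurable event of probability tending to one: set $u=0$ off that event.

*Step 1: the pilots.* Let $u$ be available with $|u|\le1$, and let $I$ be a dyadic interval with $|I|\ge g$. The Azuma–Hoeffding inequality for the predictably selected terms gives
$$|I|^{-1}|P_j[\mathbf 1_I(u-\bar u)]|\le\ell(n|I|)^{-1/2}\tag{16}$$
except with probability $2e^{-c\ell^2}$. Apply this to all such $I$, with $u=S$, $u=\mathbf 1_{y\le z}$ and $u=\mathbf 1_{y-\tilde\mu(x)\le z}$ in the relevant batches. A union bound over a $1/n$-grid and monotonicity make it uniform in bounded $z$, up to $O(1/n)$.

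Since $f$ is bounded below near zero, the cell medians satisfy, with probability tending to one,
$$\sup|\tilde\mu-\mu|\le C[b^\alpha+\ell(nb)^{-1/2}]\le C\delta/\ell.$$

Next take $x$ in an $H_1$-cell. Let $\bar\Delta$ be the average of $\mu-\tilde\mu$ over the kept design points of batch 2 in that cell. Expand about $\bar\Delta$; the linear term averages to zero. By (16), the empirical distribution function of the residuals is
$$F\big((z-\bar\Delta)/\sigma(x)\big)+O\big(\delta^2+H_1^{\beta\wedge1}+\ell(nH_1)^{-1/2}\big)$$
for bounded $z$. The remainder is $O(a)$. The lower bounds on $f(0)$ and $f(1)+f(-1)$ then give $\sup|\tilde\sigma-\sigma|\le Ca$.

Put $D=(\mu-\tilde\mu)/\tilde\sigma$ and $E=\sigma/\tilde\sigma-1$. We may now assume that $|D|\le C\delta/\ell$, $|E|\le Ca$ and $|\omega|\le C/H$.

*Step 2: the residual distribution.* Let $d=P_3(\omega D)$, $e=P_3(\omega E)$ and $v=P_3(\omega D^2)$. On a $g$-cell, $E$ oscillates by $O(n^{-s})$ and $D^2$ by $O(\delta g^\alpha)$. Lemma 1 and (14) give
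$$e=\int\omega E+O_{\rm p}(n^{-s}),\qquad v=\int\omega D^2+O_{\rm p}(n^{-s}).\tag{17}$$
For $d$ we need only $|d|\le C\delta/\ell$, since a shift does not change the MAD.

By (13), for $|z|\le2$,
$$F\Big(\frac{z-D}{1+E}\Big)=F(z)-f(z)(D+zE)+\tfrac12f'(z)D^2+O(n^{-s}).$$
The same expansion, with $(d,e)$ in place of $(D,E)$, holds for $F_*(z)=F((z-d)/(1+e))$. Since $P_3\omega=1$, the first part of Lemma 1 gives
$$\hat F(z)=F_*(z)+\tfrac12f'(j)(v-d^2)+O_{\rm p}(n^{-s})$$
at $z\in\{j-\delta,j,j+\delta\}$, for $j=-1,0,1$. The third derivative of $F_*$ is bounded. Hence, uniformly on $[j-\delta,j+\delta]$,
$$q_j=F_*+\tfrac12f'(j)(v-d^2)+O_{\rm p}(n^{-s}),\quad q_j'=f(j)+O_{\rm p}(\delta),\quad q_j''=f'(j)+O_{\rm p}(n^{-s}/\delta^2).\tag{18}$$

*Step 3: the correction.* Let
$$m=\bar S=\tfrac12-F\big(-D/(1+E)\big)=f(0)D+O(\delta^2),$$
and let $m_h$ be its average on $h$-cells. The function $m$ oscillates by $O(g^\alpha+n^{-s})$ on $g$-cells and by $O(h^\alpha+n^{-s})$ on $h$-cells. We have $|u_3|\le1/2$, and (16) gives $\sup|u_3|\le C\delta+\ell(nh)^{-1/2}$ with probability tending to one.

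Apply Lemma 1 and (14), first in batch 4 and then in batch 3:
$$\int\omega u_3u_4=P_4(\omega u_3S)=\int\omega u_3m+O_{\rm p}(n^{-s}),$$
$$\int\omega u_3m=P_3(\omega m_hS)=\int\omega m_h^2+O_{\rm p}(n^{-s}).$$
Because $\omega$ is constant on $h$-cells, (13) gives
$$\int\omega m_h^2=\int\omega m^2-\int\omega(m-m_h)^2=f(0)^2\int\omega D^2+O(n^{-s}).$$
Also $1/2-\hat F(0)=f(0)d+O_{\rm p}(\delta^2)$. Together with (17) and (18), these relations give
$$\hat V=v-d^2+O_{\rm p}(n^{-s})=O_{\rm p}(\delta^2).$$
Hence $\tilde q_j=F_*+O_{\rm p}(n^{-s})$ uniformly on $[j-\delta,j+\delta]$.

*Step 4: conclusion.* The pair $(d,1+e)$ solves (3) when $F_*$ replaces the $\tilde q_j$, and both $d$ and $e$ are $o(\delta)$. By (18), the first equation has slope $f(0)+o_{\rm p}(1)$ in $\hat z$, and the second has slope $f(1)+f(-1)+o_{\rm p}(1)$ in $\hat t$. So, with probability tending to one, (3) has a unique solution in the stated range, and $\hat t=1+e+O_{\rm p}(n^{-s})$. By (17),
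$$\hat\sigma=\Big(1+\int\omega E\Big)\int K\tilde\sigma+O_{\rm p}(n^{-s})=\int K\sigma+O_{\rm p}(n^{-s})=\sigma(x_0)+O_{\rm p}(n^{-s}).\qquad◇$$

## 5.4 Remaining proofs

*Proof of Proposition 1.* Let $\ell=\log n$, $\tau^2=n^{-s}$ and $H=n^{-s/\beta}\ell$. Let $\phi$ be a smooth bump of width $H$ with $\phi(x_0)=1$. For $\beta=\infty$, take $\phi\equiv1$ and $H=1$. We compare the model $\mu\equiv0$, $\sigma\equiv z_0$ with models having $\sigma=z_0(1-\tau^2\phi^2)^{1/2}$. The two scales differ at $x_0$ by at least $cn^{-s}$.

If the alternative has $\mu\equiv0$, the Kullback–Leibler divergence is $O(nH\tau^4)$. This tends to zero for $s>s_\beta$.

If $2\alpha<s_\beta$, put $h=(\tau\ell^2)^{1/\alpha}=o(H)$ and $\mu(x)=\tau\phi(x)\sum_j\xi_j\psi(x/h-j)$, with $\xi_j$ and $\psi$ as in Section 5.1. Its Hölder norm is $o(1)$ with probability tending to one. Given the design, the responses are $N(0,I+\Sigma)$ under the mixture. The matrix $\Sigma$ has zero diagonal, and $\mathbb E\|\Sigma\|_F^2=O(n^2Hh\tau^4)$. This tends to zero when $s[2+1/\beta+1/(2\alpha)]>2$. When $\|\Sigma\|_F\le1/2$, the divergence from $N(0,I)$ is at most $\|\Sigma\|_F^2$.

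In each case the total variation distance tends to zero. Applying this with a slightly smaller $s$ shows that $s$ is not attainable. Finally, $4\alpha/(4\alpha+1+2\alpha/\beta)<s_\beta$ is equivalent to $2\alpha<s_\beta$. ◇

*Proof of Corollaries 1 and 2.* By Theorem 2, the minimax exponent is at least $r\wedge s_\beta$. By Proposition 1, it is at most $s_\beta$. If $\alpha\ge\rho$, Theorem 1 shows that it is at most $r$. If $s_\beta/2\le\alpha<\rho$, then $r=2\alpha\ge s_\beta$. This proves Corollary 1.

The exponent $r$ is the minimum of $2\alpha$ and $2\alpha(1+2\alpha+2\rho)/(1+4\alpha)$. Both increase strictly in $\alpha$, and $r=s_\beta$ exactly at $\alpha=\alpha_*$. For $\alpha>\alpha_*$, apply Theorem 2 with $s=s_\beta$. For $\alpha<\alpha_*$, apply Theorem 1 if $\alpha\ge\rho$, and the second part of Proposition 1 otherwise. Lastly, $\alpha_*=s_\beta/2$ if and only if $\rho\ge s_\beta/2$, which is the stated condition on $\nu$. ◇
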